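# Independent Hedges in Residual Risk with Connections to Law Invariance, Regression, and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual risk of a random variable is the risk that remains after optimal linear hedging with an auxiliary random vector. We ask which measures of risk gain nothing from hedges that are independent of the position. On an atomless probability space, a finite regular measure of risk on $\mathcal L^2$ has this property if and only if it is law invariant. More generally, a continuous functional on $\mathcal L^p$, $1\le p<\infty$, convex or not, is law invariant if it never decreases when one adds a small multiple of an independent noise with one fixed, centered, nondegenerate distribution. Without finiteness, the characterization fails even for coherent measures of risk. For these, we bound the failure on $[0,1]$-valued random variables by a constant times the square root of the weight given to the worst case. For finite, positively homogeneous regular measures, we bound the departure from law invariance on the same random variables in terms of the fifth root of the largest coefficient of determination produced by independent regressors. Both exponents are optimal.

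**Keywords:** risk measures, residual risk, law invariance, independent noise, dilatation monotonicity, generalized regression

## 1 Introduction

An investor facing a loss $Y$ may try to offset it by taking positions in instruments $X=(X_1,\dots,X_n)$ priced at their expectations. The lowest risk she can reach in this way, as judged by a measure of risk $\mathcal R$, is the *residual risk* $\mathcal R(Y|X)$ of Rockafellar and Royset [11]. The optimal positions are the slopes in a generalized regression of $Y$ on $X$; see [13, 12] and the recent survey [2]. In either interpretation, one expects that

$$\mathcal R(Y|X)=\mathcal R(Y)\quad\text{whenever $X$ is independent of $Y$.}\tag{1}$$

Otherwise, the investor would pay to bet on an unrelated lottery, and a regression would find explanatory power in pure noise even with unlimited data. In this paper, we ask which measures of risk satisfy (1).

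A sufficient condition appears in [11, Theorem 3.7]: equality holds at $Y$ if $Y$ is interior to the domain of $\mathcal R$ and some subgradient of $\mathcal R$ at $Y$ is a function of $Y$. The same condition, called representability, underlies the result on statistic tracking in [11, Theorem 5.1]. We show that for finite regular measures of risk on an atomless space, representability at every $Y$ is also necessary for (1), and both are equivalent to *law invariance*. Property (1) involves no comparison between identically distributed random variables, yet it forces the risk to depend on distributions alone.

The closest earlier result is that of Cherny and Grigoriev [1], who prove that a convex risk measure on an atomless space is law invariant if it is *dilatation monotone*. This notion, which goes back to [6], requires

$$\mathcal R(Y+Z)\ge \mathcal R(Y)\quad\text{whenever } E[Z|Y]=0.$$

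See [14, 10] for further developments, including nonconvex functionals and larger domains. Property (1) asks for the inequality only when $Z$ is centered and *independent* of $Y$. The difference is substantial. The random variables with $E[Z|Y]=0$ form a linear space, whereas a sum of two random variables that are each independent of $Y$ need not be independent of $Y$. Moreover, every conditional expectation is a permissible step under dilatation monotonicity, whereas independent noise can only convolve a distribution. Independent sums have also been studied in decision theory [9, 8, 3], but there the comparisons depend only on distributions from the outset. In that setting, He, Liu, and Wang [3] find that the consequences of diversification over independent pairs depend on the type of continuity, with the essential supremum as a counterexample. A similar division emerges here.

Our main tool is a transport result. Any two identically distributed random variables in $\mathcal L^2$ can be joined, up to arbitrarily small errors at the two ends, by finitely many steps, each of which adds a noise independent of the current value. The shape of the noise can be prescribed. Along the way the distribution barely changes, while the individual outcomes are rearranged completely. Convexity plays no role in this argument.

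Continuity does play a role. We exhibit a coherent regular measure of risk that satisfies (1) and is not law invariant even on bounded random variables, which by [1] cannot happen under dilatation monotonicity. The cause is the weight $\kappa$ that the measure assigns to events of vanishing probability. For identically distributed $Y,Y'$ with values in $[0,1]$, we show that every coherent regular measure of risk satisfying (1) obeys

$$|\mathcal R(Y)-\mathcal R(Y')|\le 24\sqrt\kappa .$$

If instead $\mathcal R$ is finite, positively homogeneous, and regular, and (1) holds only approximately, then

$$|\mathcal R(Y)-\mathcal R(Y')|\le 36K\tau^{1/5}.$$

Here $\tau$ is the supremum of the coefficients of determination obtained from independent regressors, and $K$ is a Lipschitz constant. Neither exponent can be improved.

Section 2 collects definitions. Section 3 constructs the chains of independent noise, and Section 4 derives the characterization of (1) and gives the counterexample. Section 5 proves the two quantitative bounds, and Section 6 establishes their sharpness.

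## 2 Preliminaries and the Independence Property

The probability space $(\Omega,\mathbb F,\mathbb P)$ is atomless throughout. We write $Y\sim Y'$ for equality in distribution, $\sigma(Y)$ for the standard deviation, and $\sup Y$ for the essential supremum. A random vector is *simple* if it takes finitely many values, and a *fair sign* takes the values $\pm1$ with equal probability. A functional $\mathcal F$ is *law invariant* if $\mathcal F(Y)=\mathcal F(Y')$ whenever $Y\sim Y'$.

For $p<\infty$, convergence in $\mathcal L^p$ is in norm. In $\mathcal L^\infty$ we use *bounded convergence*, i.e., convergence in probability of a uniformly bounded sequence. Continuity along such sequences is known as the Lebesgue property [4].

Following [12, 11], a *regular measure of risk* is a closed (lower semicontinuous) convex functional $\mathcal R:\mathcal L^2\to(-\infty,\infty]$ with $\mathcal R(c)=c$ for constants and $\mathcal R(Y)>E[Y]$ for nonconstant $Y$. It satisfies $\mathcal R(Y+c)=\mathcal R(Y)+c$, and its *measure of deviation* is $\mathcal D(Y)=\mathcal R(Y)-E[Y]$. We call it *coherent* if it is also monotonic and positively homogeneous.

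A *risk identifier* at $Y$ is a subgradient $Q\in\partial\mathcal R(Y)$. It belongs to the *risk envelope* $\mathcal Q=\operatorname{dom}\mathcal R^*$ and has $E[Q]=1$. It is *representable* if it is a Borel function of $Y$. A finite regular measure of risk is continuous and has a risk identifier at every point.

For $X\in\mathcal L^2_n:=(\mathcal L^2)^n$, the residual risk is given by [11, Theorem 3.4(i)] as

$$\mathcal R(Y|X)=\inf_{c\in\mathbb R^n}\big\{\langle c,E[X]\rangle+\mathcal R(Y-\langle c,X\rangle)\big\}=E[Y]+\inf_{c\in\mathbb R^n}\mathcal D(Y-\langle c,X\rangle),\tag{2}$$

which can serve as the definition here. The minimizers form the *partial residual statistic* $\mathcal S(Y|X)$, the set of regression slopes. The *residual risk envelope* is $\mathcal Q(X)=\{Q\in\mathcal Q\mid E[QX]=E[X]\}$. When $0<\mathcal D(Y)<\infty$, the *fitted coefficient of determination* is

$$\hat R^2(Y|X)=\frac{\mathcal R(Y)-\mathcal R(Y|X)}{\mathcal D(Y)}\in[0,1].$$

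**2.1 Definition** (independence property) *A regular measure of risk has the independence property if (1) holds for all $Y\in\mathcal L^2$, all $n$, and all $X\in\mathcal L^2_n$.*

By (2), an equivalent requirement is that $\mathcal R(Y+Z)\ge\mathcal R(Y)$ for every $Y\in\mathcal L^2$ and every centered $Z\in\mathcal L^2$ independent of $Y$. Some richness of the space is needed for this to have content. With a prime number of equally likely scenarios, no two nonconstant random variables are independent, and every regular measure of risk qualifies.

Since law invariance is not assumed, all random variables must be constructed on the given space. If $L$ is simple, then each event $\{L=i\}$ is atomless, so there is a sequence of independent uniform random variables that is independent of $L$. Using these one at a time, we can successively *adjoin* random vectors with any prescribed conditional distribution given $L$ and the vectors already adjoined [5, Theorem 6.10]. All constructions below are of this kind.

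The next lemma records the standard averaging argument by which law invariance and convexity lead to dilatation monotonicity; see for example [14, 10].

**2.2 Lemma** *Let $\mathcal R$ be a regular measure of risk, $L$ simple, $V\in\mathcal L^2$, and $d\in\mathbb R$. If $\mathcal D(\tilde V)\le d$ for every $\tilde V$ with $(L,\tilde V)\sim(L,V)$, then $\mathcal D(E[V|L])\le d$.*

**Proof.** Adjoin $V_1,V_2,\dots$, conditionally independent given $L$, with $(L,V_j)\sim(L,V)$. The average of the first $j$ has deviation at most $d$ by convexity, and its $\mathcal L^2$-distance from $E[V|L]$ is at most $\|V\|_2/\sqrt j$. Closedness gives the conclusion. $\square$

## 3 Transport by Independent Noise

In this section, we rearrange the outcomes of a random variable by repeatedly adding independent noise. All measures are finite Borel measures on $\mathbb R$, possibly signed. We write $*$ for convolution, $\nu^{*k}$ for convolution powers, $\delta_y$ for the point mass at $y$, and $|\beta|$ for the total variation measure of $\beta$.

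### 3.1 Chains and Flows

**3.1 Definition** (noise chain) *For a probability measure $\nu$, random variables $Y_0,\dots,Y_N$ form a $\nu$-chain if each increment $Y_{k+1}-Y_k$ has distribution $\nu$ and is independent of $Y_k$.*

The increment need not be independent of the earlier terms. We exploit this by labeling each outcome with its origin and destination and biasing the noise according to the label, in such a way that the biases cancel when the label is hidden.

**3.2 Lemma** *Let $\nu$ be a probability measure and $\beta$ a signed measure with $|\beta|\le\nu$ and $\beta(\mathbb R)=0$. Let $L$ be simple. Suppose that for each value $i$ of $L$ there are probability measures $\mu^i_0,\dots,\mu^i_N$ and signed measures $f^i_0,\dots,f^i_{N-1}$ such that, for $k<N$,*

(a) $\mu^i_{k+1}=\mu^i_k+\beta*f^i_k$,

(b) $|\nu*f^i_k|\le\mu^i_k$,

(c) $\sum_i\mathbb P(L=i)f^i_k=0$.

*Then there is a $\nu$-chain in which the conditional distribution of $Y_k$ given $L=i$ is $\nu^{*k}*\mu^i_k$.*

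**Proof.** Put $q^i_k=\nu^{*k}*\mu^i_k$ and $b^i_k=\nu^{*(k+1)}*f^i_k$. By (b), $|b^i_k|\le q^i_k$. Therefore

$$\pi^i_k:=q^i_k\otimes\nu+b^i_k\otimes\beta$$

is a nonnegative measure on $\mathbb R^2$, and its first marginal is $q^i_k$ because $\beta(\mathbb R)=0$.

Adjoin $Y_0$ with conditional distributions $q^i_0$. If $Y_k$ has conditional distributions $q^i_k$, adjoin $Z_k$ so that $(Y_k,Z_k)$ has conditional distributions $\pi^i_k$, and set $Y_{k+1}=Y_k+Z_k$. By (a), the conditional distribution of $Y_{k+1}$ is

$$\nu*q^i_k+\beta*b^i_k=\nu^{*(k+1)}*(\mu^i_k+\beta*f^i_k)=q^i_{k+1}.$$

By (c), the unconditional distribution of $(Y_k,Z_k)$ is $\big(\sum_i\mathbb P(L=i)q^i_k\big)\otimes\nu$. Hence $Z_k$ has distribution $\nu$ and is independent of $Y_k$. $\square$

### 3.2 Joining Identically Distributed Random Variables

For $h>0$, a subscript $h$ on a measure denotes its image under $x\mapsto hx$. The next proof interpolates linearly between two distributions and lets a positive background density carry a constant flux, a device familiar from Moser's theorem on volume forms [7].

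**3.3 Theorem** (transport by independent noise) *Let $p\in[1,\infty]$ and let $\nu$ be the distribution of a nonconstant centered element of $\mathcal L^p$. Suppose that $Y\sim Y'$ are simple, with values in a compact interval $J$ of length $|J|>0$, and that $\eta\in(0,1)$. Then there is a $J$-valued $W'$ with $\mathbb P(W'\ne Y')\le\eta$ and, for each $h\in(0,1]$, there are a $J$-valued $W^h$ with $\mathbb P(W^h\neq Y)\le\eta$ and a $\nu_h$-chain $Y^h_0,\dots,Y^h_N$, with $N$ depending on $h$, such that*

$$\|Y^h_0-W^h\|_p\to0\quad\text{and}\quad Y^h_N\to W'\text{ in }\mathcal L^p\quad\text{as }h\to0.$$

**Proof.** Choose disjoint bounded intervals $I_1,I_2$ of positive $\nu$-measure, with $I_1$ to the left of $I_2$, and let

$$\beta=\min\{\nu(I_1),\nu(I_2)\}\big(\nu(\cdot\,|I_2)-\nu(\cdot\,|I_1)\big).$$

Then $|\beta|\le\nu$ and $\beta(\mathbb R)=0$. The function $x\mapsto\beta((x,\infty))$ is nonnegative, has bounded support, and has an integral $a>0$. Let $\theta$ be the probability measure with density $\beta((x,\infty))/a$.

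For $y,y'\in J$, let $\lambda_{y,y'}$ be the signed measure with density $1_{[y,\infty)}-1_{[y',\infty)}$. The density of $\beta_h*\lambda_{y,y'}$ at $x$ is $\beta_h((x-y',\infty))-\beta_h((x-y,\infty))$, so that

$$\beta_h*\lambda_{y,y'}=ah\,\theta_h*(\delta_{y'}-\delta_y).\tag{3}$$

Let $u$ be the uniform distribution on $J$, $N=\lceil|J|/(ah\eta)\rceil$, and $L=(Y,Y')$. For a value $i=(y,y')$ of $L$, define

$$\mu^i_k=(1-\eta)\,\theta_h*\Big[\Big(1-\frac kN\Big)\delta_y+\frac kN\delta_{y'}\Big]+\eta\,\nu_h*u,\qquad f^i_k=\frac{1-\eta}{ahN}\,\lambda_{y,y'}.$$

We verify the hypotheses of Lemma 3.2 for $\nu_h$ and $\beta_h$. Condition (a) follows from (3). The choice of $N$ gives $|f^i_k|\le\eta u$, which implies (b). Condition (c) holds because the density of $\sum_i\mathbb P(L=i)f^i_k$ is a multiple of $\mathbb P(Y\le x)-\mathbb P(Y'\le x)=0$.

In the resulting chain, the first and last terms have conditional distributions $\mu_0^i$ and $\nu_h^{*N}*\mu_N^i$. After adjoining further random variables, we can therefore write

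$$Y^h_0=W^h+hT,\qquad Y^h_N=W'+hT'+h(X_1+\dots+X_N).$$

Here, given $L=(y,y')$, the pair $(W^h,T)$ has distribution $(1-\eta)\delta_y\otimes\theta+\eta\,u\otimes\nu$, and $(W',T')$ has the same distribution with $y'$ in place of $y$. The $X_j$ are independent with distribution $\nu$. The distribution of $(L,W')$ does not involve $h$, so we may adjoin one $W'$ first and then, for each $h$, everything else.

The variables $T,T'$ have a fixed distribution and belong to $\mathcal L^p$. As $h\to0$, the product $hN$ remains bounded and $N\to\infty$. By the law of large numbers, $(X_1+\dots+X_N)/N\to0$ in $\mathcal L^p$, including in the sense of bounded convergence when $p=\infty$. Both limits follow. $\square$

When $\nu$ has finite variance, the chain increases the variance by an amount of order $Nh^2$, which tends to zero. An individual outcome, on the other hand, can travel a distance of order $Nh$, which does not.

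## 4 Law Invariance

### 4.1 General Functionals

We first draw a consequence that requires neither convexity nor any other axiom of risk measurement.

**4.1 Theorem** (aversion to independent noise) *Let $p\in[1,\infty]$ and let $\mathcal F:\mathcal L^p\to\mathbb R$ be continuous, with respect to bounded convergence if $p=\infty$. Let $\nu$ be the distribution of a nonconstant centered element of $\mathcal L^p$. Suppose that, for every $h$ in some positive sequence tending to zero,*

$$\mathcal F(Y+hX)\ge\mathcal F(Y)$$

*whenever $Y\in\mathcal L^p$ and $X$ has distribution $\nu$ and is independent of $Y$. Then $\mathcal F$ is law invariant.*

**Proof.** Suppose first that $Y\sim Y'$ are simple. For $j\ge2$, apply Theorem 3.3 with a fixed $J$ and $\eta=1/j$, and denote its $W'$ by $W'_j$. Take $h$ from the given sequence so small that

$$\|Y^h_0-W^h\|_p\le1/j\quad\text{and}\quad\mathcal F(Y^h_N)\le\mathcal F(W'_j)+1/j,$$

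and put $U_j=Y_0^h$. Since $\mathcal F$ does not decrease along the chain, $\mathcal F(U_j)\le\mathcal F(W'_j)+1/j$. As $j\to\infty$, we have $U_j\to Y$ and $W'_j\to Y'$ in $\mathcal L^p$. Thus $\mathcal F(Y)\le\mathcal F(Y')$, and symmetry gives equality.

For general $Y\sim Y'$, apply the same truncations and roundings to both and use continuity. $\square$

### 4.2 Measures of Risk

We can now answer the opening question for finite measures of risk.

**4.2 Theorem** (characterization of the independence property) *For a finite regular measure of risk $\mathcal R$, the following are equivalent:*

(i) *$\mathcal R$ is law invariant.*

(ii) *$\mathcal R$ has a representable risk identifier at every $Y\in\mathcal L^2$.*

(iii) *Whenever $Y\in\mathcal L^2$ and $X\in\mathcal L^2_n$ are independent, $\mathcal Q(X)$ contains a risk identifier at $Y$.*

(iv) *$\mathcal R$ has the independence property.*

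(v) *Whenever $Y=c_0^*+\langle c^*,X\rangle+\varepsilon$ with $\varepsilon\in\mathcal L^2$ independent of $X\in\mathcal L^2_n$, the true slope $c^*$ belongs to $\mathcal S(Y|X)$.*

(vi) *There is a distribution $\mu$ on $\mathbb R$ with finite positive variance such that $\mathcal R(Y|X)=\mathcal R(Y)$ whenever $Y\in\mathcal L^2$ and the scalar $X$ has distribution $\mu$ and is independent of $Y$.*

**Proof.** Assume (i). By Lemma 2.2, $\mathcal R(E[V|L])\le\mathcal R(V)$ for all $V\in\mathcal L^2$ and simple $L$. Letting $L$ run through successively finer discretizations of $Y$ and using martingale convergence, we obtain $\mathcal R(E[V|Y])\le\mathcal R(V)$. For $Q\in\partial\mathcal R(Y)$, it follows that

$$\mathcal R(V)\ge\mathcal R(Y)+E\big[Q(E[V|Y]-Y)\big]=\mathcal R(Y)+E\big[E[Q|Y](V-Y)\big].$$

Thus $E[Q|Y]$ is a risk identifier at $Y$, which proves (ii).

If $Q$ is a representable risk identifier at $Y$ and $X$ is independent of $Y$, then $E[QX]=E[Q]E[X]=E[X]$. Hence (ii) implies (iii). For a risk identifier in $\mathcal Q(X)$, the subgradient inequality gives

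$$\langle c,E[X]\rangle+\mathcal R(Y-\langle c,X\rangle)\ge\mathcal R(Y)\quad\text{for all }c,$$

so (iii) implies (iv). These two steps are the argument of [11, Theorem 3.7].

In the model of (v), $\mathcal D(Y-\langle c,X\rangle)=\mathcal D(\varepsilon-\langle c-c^*,X\rangle)$. Consequently, $c^*\in\mathcal S(Y|X)$ if and only if $\mathcal R(\varepsilon|X)=\mathcal R(\varepsilon)$, and (iv) is equivalent to (v).

Clearly (iv) implies (vi). Finally, (vi) and (2) give $\mathcal R(Y+h(X-E[X]))\ge\mathcal R(Y)$ for all $h$ and all $X$ with distribution $\mu$ that are independent of $Y$. Since $\mathcal R$ is continuous, Theorem 4.1 yields (i). $\square$

In particular, every finite regular measure of risk that is not law invariant admits a loss whose risk is strictly reduced by a bet on an independent fair coin. It also admits a response for which zero is not an optimal slope on an independent standard normal regressor. The next example shows that finiteness cannot be dropped.

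**Example 1: Mixing with the worst case.** Fix a fair sign $B$ and let

$$\mathcal R(Y)=\tfrac12\sup Y+\tfrac12E[Y]+\tfrac14E[BY].$$

This functional is closed, convex, monotonic, and positively homogeneous, and it preserves constants. A nonzero centered $Z$ satisfies

$$\|Z\|_1=2E[\max\{Z,0\}]<2\sup Z,\tag{4}$$

so that $\mathcal R(Z)>0$. Hence $\mathcal R$ is regular and coherent. The essential supremum is additive over independent random variables, and therefore so is $\mathcal R$. This gives the independence property. Nevertheless, $\mathcal R(B)=3/4$ and $\mathcal R(-B)=1/4$.

The restriction of $\mathcal R$ to $\mathcal L^\infty$ is Lipschitz in the supremum norm and lower semicontinuous under bounded convergence. These two properties together thus cannot replace the continuity assumption in Theorem 4.1.

## 5 Stability

We next examine how far a measure of risk can be from law invariance when it gives only a small weight to the worst case, or when independent regressors have only a small effect. The distance is measured by

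$$\Delta(\mathcal R):=\sup\{\mathcal R(Y)-\mathcal R(Y')\mid Y\sim Y',\ 0\le Y\le1\}.$$

For positively homogeneous $\mathcal R$, this controls all bounded pairs through scaling and translation.

### 5.1 Chains of Coin Flips

The chain in Theorem 3.3 misses its target by an amount of order $\sqrt\eta$ in $\mathcal L^2$, which is too large for sharp bounds. We instead aim at the midpoint between the target and a random variable whose deviation is controlled by convexity.

In this subsection, $m$ and $r$ are positive integers and

$$h=\frac1{2m},\qquad N=2mr,\qquad\nu=\tfrac12(\delta_{-h}+\delta_h).$$

A random variable $S$ with distribution $\nu^{*N}$ is centered and satisfies

$$|S|\le r,\qquad\sigma^2(S)=r/(2m).\tag{5}$$

**5.1 Lemma** *Suppose that $Y,Y'$ take values in $\{0,1/m,\dots,1\}$ and that $L=(Y,Y')$ satisfies $L\sim(Y',Y)$. Then there are a $\nu$-chain $Y_0,\dots,Y_N$ and random variables $V,V^*,S$, all simple, such that*

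(i) *$0\le Y_0\le1$ and $|E[Y_0|L]-Y|\le1/r$,*

(ii) *$Y_N=\frac12(Y'+V)+S$, where $S$ has distribution $\nu^{*N}$,*

(iii) *$V=E[V^*|L,V]$ and $V^*\sim Y$.*

**Proof.** We apply Lemma 3.2 with $\beta=\frac12(\delta_h-\delta_{-h})$, suppressing the label from the notation. For a label $(y,y)$, take $\mu_k=\delta_y$ and $f_k=0$.

Consider a label $(y,y')$ with $y'=y+\ell/m$ and $\ell\ge1$. Put $x_j=y+j/m$ and $t=1/(mr)$, so that $\ell t\le1/r$ and $Nt/2=1$. Define probability vectors $\alpha,\alpha'$ on $\{0,\dots,\ell\}$ by $\alpha(0)=1-\ell t$, $\alpha(j)=t$ for $j\ge1$, and

$$\alpha'(j)=\begin{cases}0&\text{if }j<\ell/2,\\ \alpha(j)&\text{if }j=\ell/2,\\ \alpha(j)+\alpha(\ell-j)&\text{if }j>\ell/2.\end{cases}$$

Let $G(-1)=G(\ell)=0$ and

$$G(j)=1-\ell t+t\min\{j,\ell-1-j\}\quad\text{for }0\le j<\ell.$$

Then $0\le G\le1$ and $G(j)-G(j-1)=\alpha(j)-\alpha'(j)$ for $0\le j\le\ell$. Set

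$$G_k=\max\{G-kt/2,\,0\},\qquad e_k=G_k-G_{k+1}=\min\{G_k,\,t/2\}.$$

Define $\mu_k$ on $\{x_0,\dots,x_\ell\}$ and $f_k$ by

$$\mu_k(x_j)=\alpha'(j)+G_k(j)-G_k(j-1),\qquad f_k=2\sum_{j=0}^{\ell-1}e_k(j)\,\delta_{x_j+h}.$$

Each $\mu_k$ has total mass one, and $\mu_0$ and $\mu_N$ have weights $\alpha$ and $\alpha'$. The measures $\beta*f_k$ and $\nu*f_k$ are supported on $\{x_0,\dots,x_\ell\}$, with

$$(\beta*f_k)(x_j)=e_k(j-1)-e_k(j),\qquad(\nu*f_k)(x_j)=e_k(j-1)+e_k(j).$$

The first identity gives condition (a). For (b), there are two cases. If $G_k(j-1)=0$, then

$$e_k(j-1)+e_k(j)\le G_k(j)\le\mu_k(x_j).$$

If $G_k(j-1)>0$, then $j\ge1$ and $G_k(j)-G_k(j-1)\ge G(j)-G(j-1)$, so that

$$\mu_k(x_j)\ge\alpha(j)=t\ge e_k(j-1)+e_k(j).$$

This proves (b) and also shows that $\mu_k\ge0$.

For the reversed label $(y',y)$, use $-f_k$ together with the reflection of $\mu_k$ about $(y+y')/2$. Since $G(j)=G(\ell-1-j)$, this reflection preserves $\nu*f_k$ and changes the sign of $\beta*f_k$. Thus (a) and (b) hold again. The two labels are equally likely, which gives (c).

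In the resulting chain, $Y_0$ lies between $Y$ and $Y'$ and differs from $Y$ with conditional probability at most $1/r$. This proves (i).

We can write $Y_N=W+S$, where $W$ has conditional distribution $\mu_N$ and $S$ has distribution $\nu^{*N}$. Then $V:=2W-Y'$ satisfies (ii).

Because $W$ lies between $(Y+Y')/2$ and $Y'$, the variable $V$ lies between $Y$ and $Y'$. We may therefore adjoin $V^*\in\{Y,Y'\}$ with $E[V^*|L,V]=V$. Condition on the event $\{Y,Y'\}=\{y,y'\}$, where $y\ne y'$. The two labels are equally likely, and the corresponding distributions of $V$ are reflections of each other. Hence $V$ and $V^*$ have conditional mean $(y+y')/2$. It follows that $V^*$, like $Y$, takes each of the values $y,y'$ with conditional probability $1/2$. On the event $Y=Y'$ we have $V^*=Y$. This proves (iii). $\square$

**5.2 Lemma** *Let $\mathcal R$ be a positively homogeneous regular measure of risk with $\mathcal D(Z)\le M\|Z\|_\infty$ for all $Z\in\mathcal L^\infty$. Suppose that $g\ge0$ satisfies $\mathcal D(U)\le\mathcal D(U+Z)+g$ whenever $U$ is simple, $\sigma^2(U)\le\frac14+\frac r{2m}$, and $Z$ has distribution $\nu$ and is independent of $U$. Let $s$ be the supremum of $\mathcal D(S)$ over all $S$ with distribution $\nu^{*N}$. Then*

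$$\Delta(\mathcal R)\le6\Big(\frac Mr+s+Ng\Big)+\frac Mm.$$

**Proof.** Fix a distribution on $\{0,1/m,\dots,1\}$, and let $\bar d\le M$ be the supremum of $\mathcal D$ over the random variables with that distribution. Put $\epsilon=M/r+s+Ng$.

Suppose first that $Y,Y'$ have this distribution and $(Y,Y')\sim(Y',Y)$, and apply Lemma 5.1. Part (iii) and Lemma 2.2 give $\mathcal D(V)\le\bar d$. Along the chain,

$$\sigma^2(Y_k)=\sigma^2(Y_0)+kh^2\le\frac14+\frac r{2m}.$$

The hypothesis on $g$, part (ii), and the sublinearity of $\mathcal D$ therefore yield

$$\mathcal D(Y_0)\le\mathcal D(Y_N)+Ng\le\tfrac12\mathcal D(Y')+\tfrac12\bar d+s+Ng.$$

Any $\tilde Y_0$ with $(L,\tilde Y_0)\sim(L,Y_0)$ can be completed to a collection having the same joint distribution as the one in Lemma 5.1, so it obeys the same final bound. By Lemma 2.2, so does $E[Y_0|L]$. Part (i) now gives

$$\mathcal D(Y)\le\tfrac12\mathcal D(Y')+\tfrac12\bar d+\epsilon.\tag{6}$$

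For arbitrary $Y,Y'$ with the fixed distribution, adjoin a third copy $Y''$ independent of $(Y,Y')$. Applying (6) to $(Y,Y'')$ and to $(Y'',Y')$, we find

$$\mathcal D(Y)\le\tfrac14\mathcal D(Y')+\tfrac34\bar d+\tfrac32\epsilon.$$

Taking the supremum over $Y$ gives $\bar d-\mathcal D(Y')\le6\epsilon$.

Finally, rounding a $[0,1]$-valued random variable to the nearest multiple of $1/m$ changes its deviation by at most $M/(2m)$. Since identically distributed random variables have equal means, the bound on $\Delta(\mathcal R)$ follows. $\square$

### 5.2 Spurious Fit and Worst-Case Weight

For a finite, positively homogeneous regular measure of risk, define

$$K(\mathcal R):=\sup_Y\frac{\mathcal D(Y)}{\sigma(Y)},\qquad\tau(\mathcal R):=\sup_{Y,X}\hat R^2(Y|X),$$

where $Y\in\mathcal L^2$ is nonconstant and $X\in\mathcal L^2_n$, for any $n$, is independent of $Y$. Continuity of $\mathcal R$ ensures that $K(\mathcal R)<\infty$. We call $\tau(\mathcal R)\in[0,1]$ the *spurious fit*. It vanishes exactly when $\mathcal R$ has the independence property.

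**5.3 Theorem** (stability under spurious fit) *Every finite, positively homogeneous regular measure of risk satisfies*

$$\Delta(\mathcal R)\le36\,K(\mathcal R)\,\tau(\mathcal R)^{1/5}.$$

**Proof.** Abbreviate the two quantities by $K$ and $\tau$, and apply Lemma 5.2 with $m=r^3$ and $M=K$. The random variables $U$ in that lemma have $\sigma(U)\le1$, so

$$\mathcal D(U)-\mathcal D(U+Z)\le\tau\mathcal D(U)\le\tau K,$$

and we can take $g=\tau K$. By (5), $s\le K/(\sqrt2\,r)$. Since $N=2r^4$,

$$\Delta(\mathcal R)\le K\Big(\frac6r+\frac{6}{\sqrt2\,r}+12r^4\tau+\frac1{r^3}\Big)\le12K\Big(\frac1r+r^4\tau\Big).$$

If $\tau=0$, let $r\to\infty$. Otherwise, take $r=\lfloor\tau^{-1/5}\rfloor\ge\frac12\tau^{-1/5}$. $\square$

For a coherent regular measure of risk, finite or not, define the *worst-case weight*

$$\kappa(\mathcal R):=\lim_{\delta\searrow0}\ \sup\{\mathcal R(1_A)\mid\mathbb P(A)\le\delta\}\in[0,1].$$

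It is zero when $\mathcal R$ is finite and equals $1/2$ in Example 1.

**5.4 Theorem** (effect of the worst-case weight) *Every coherent regular measure of risk with the independence property satisfies*

$$\Delta(\mathcal R)\le24\sqrt{\kappa(\mathcal R)}.$$

**Proof.** Monotonicity gives $\mathcal D(Z)\le\sup Z-E[Z]\le2\|Z\|_\infty$, so Lemma 5.2 applies with $M=2$ and $g=0$. For $\delta>0$ and $S$ with distribution $\nu^{*N}$, (5) implies

$$S\le\delta+r1_{\{S>\delta\}},\qquad\mathbb P(S>\delta)\le\frac r{2m\delta^2}.$$

Hence $\mathcal D(S)=\mathcal R(S)\le\delta+r\mathcal R(1_{\{S>\delta\}})$. Writing $\kappa=\kappa(\mathcal R)$ and letting first $m\to\infty$ and then $\delta\to0$, we obtain

$$\Delta(\mathcal R)\le6(2/r+r\kappa).$$

If $\kappa=0$, let $r\to\infty$. Otherwise, take $r=\lceil\kappa^{-1/2}\rceil\le2\kappa^{-1/2}$. $\square$

## 6 Sharpness of the Exponents

A single construction shows that both bounds have the right order. The idea is to let a functional see more than the distribution of $Y$ only when $Y$ is close to taking the two values $\pm1$. Little probability then lies between the two values, and a small noise can move few outcomes from one side to the other.

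Fix a fair sign $B$ and $\gamma\in(0,1/8]$. Let

$$\psi(y)=\big||y|-1\big|,\qquad\varphi(y)=\int_0^y\max\{4-8|x|,0\}\,dx.$$

Then $|\varphi|\le1$, $\varphi(\pm1)=\pm1$, $0\le\varphi'\le4$, and $|\varphi''|\le8$ almost everywhere, and both derivatives vanish outside $[-\frac12,\frac12]$. Let $w$ be the continuously differentiable, piecewise quadratic function with $w(0)=w'(0)=0$ and

$$w''(y)=\begin{cases}1&\text{if }|y|<1/2,\\ 1/\gamma&\text{if }\psi(y)<3\gamma,\\ 0&\text{for almost every other }y.\end{cases}$$

This function is even and nonnegative, and it tends to infinity with $|y|$. Moreover, $|w'|\le13/2$ and $b:=w(1)\ge3/8$. Define $\mathcal F=\max\{\mathcal F_1,\mathcal F_2\}$ on $\mathcal L^2$, where

$$\mathcal F_1(Y)=E\big[|Y|-1+w(Y)+\gamma B\varphi(Y)\big],\qquad\mathcal F_2(Y)=E\big[|Y|-1+w(Y)+\psi(Y)\big].$$

**6.1 Lemma** *The functional $\mathcal F$ is convex and $9$-Lipschitz with respect to $\|\cdot\|_1$. It satisfies $\mathcal F(Y)\ge E[w(Y)]$, $\mathcal F(0)=0$, $\mathcal F(-B)=b$, and $\mathcal F(B)=b+\gamma$. If $Z\in\mathcal L^2$ is centered and independent of $Y\in\mathcal L^2$, then*

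$$\mathcal F(Y)\le\mathcal F(Y+Z)+\min\{64\gamma^5,\ 8\gamma^2\|Z\|_1\}.\tag{7}$$

**Proof.** The functions $w\pm\gamma\varphi$ are convex because $8\gamma\le1$. Also, $|y|-1+\psi(y)=2\max\{|y|-1,0\}$ is convex and nonnegative. These facts and the bounds on the derivatives give all assertions except (7).

Suppose that $\mathcal F(Y)=\mathcal F_2(Y)$. Jensen's inequality gives $\mathcal F_2(Y)\le\mathcal F_2(Y+Z)\le\mathcal F(Y+Z)$, and (7) holds.

Otherwise, $\mathcal F(Y)=\mathcal F_1(Y)$ and $E[\psi(Y)]<\gamma E[B\varphi(Y)]\le\gamma$. By Markov's inequality,

$$\mathbb P(|Y|\le\tfrac12)\le2\gamma,\qquad\mathbb P(\psi(Y)\le2\gamma)\ge\tfrac12.\tag{8}$$

Let $\rho(z)=z^2/(2\gamma)$ for $|z|\le\gamma$ and $\rho(z)=|z|-\gamma/2$ otherwise. If $\psi(y)\le2\gamma$, the convex functions $H=w\pm\gamma\varphi$ have second derivative $1/\gamma$ on $(y-\gamma,y+\gamma)$. Consequently, for all $y$ and $z$,

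$$H(y+z)\ge H(y)+H'(y)z+1_{\{\psi(y)\le2\gamma\}}\rho(z).$$

We apply this at $(Y,Z)$, with the sign given by $B$, and take expectations. Independence of $Y$ and $Z$ gives $E[w'(Y)Z]=0$ and $E|Y+Z|\ge E|Y|$. Together with (8), it also gives

$$\big|E[B\varphi'(Y)Z]\big|\le E[\varphi'(Y)]\,\|Z\|_1\le8\gamma\|Z\|_1$$

and $E[1_{\{\psi(Y)\le2\gamma\}}\rho(Z)]\ge\frac12E[\rho(Z)]$. Therefore

$$\mathcal F(Y)-\mathcal F(Y+Z)\le\mathcal F_1(Y)-\mathcal F_1(Y+Z)\le E\big[8\gamma^2|Z|-\tfrac12\rho(Z)\big].$$

The second bound in (7) follows from $\rho\ge0$. The first follows from the inequality $\rho(z)\ge v|z|-\gamma v^2/2$, valid for $v\in[0,1]$, with $v=16\gamma^2$. $\square$

It remains to turn $\mathcal F$ into a coherent measure of risk.

**6.2 Theorem** (sharpness) *For every $\gamma\in(0,1/8]$, there are coherent regular measures of risk $\mathcal R_\gamma$ and $\mathcal R'_\gamma$ such that*

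(i) *$\mathcal R_\gamma$ is finite, $K(\mathcal R_\gamma)\le1/4$, $\tau(\mathcal R_\gamma)\le171\gamma^5$, and $\Delta(\mathcal R_\gamma)\ge\gamma/1728$;*

(ii) *$\mathcal R'_\gamma$ has the independence property, $\kappa(\mathcal R'_\gamma)=\gamma^2/2$, and $\Delta(\mathcal R'_\gamma)\ge\gamma/1728$.*

*In particular, neither Theorem 5.3 nor Theorem 5.4 holds with a larger exponent, whatever the absolute constant.*

**Proof.** Consider the gauge

$$\mathcal E(Y)=\inf\{\lambda>0\mid\mathcal F(Y/\lambda)\le b\}.$$

It is sublinear because $\mathcal F$ is convex and $\mathcal F(0)=0<b$. It is positive for $Y\ne0$ because $\mathcal F\ge E[w(\cdot)]$. The Lipschitz property gives $\mathcal E(Y)\le9\|Y\|_1/b\le24\|Y\|_1$.

We have $\mathcal E(-B)\le1$. If $\mathcal F(B/\lambda)\le b$, then $\lambda>1$ by convexity, and

$$\gamma\le\mathcal F(B)-\mathcal F(B/\lambda)\le9(1-1/\lambda)\le9(\lambda-1).$$

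Thus

$$\mathcal E(B)-\mathcal E(-B)\ge\gamma/9.\tag{9}$$

Next, let $Z$ be centered and independent of $Y$, and let $\lambda>\mathcal E(Y+Z)$. By (7), $\mathcal F(Y/\lambda)\le b+d$ with $d=\min\{64\gamma^5,8\gamma^2\|Z\|_1/\lambda\}$. Convexity and $\mathcal F(0)=0$ then give $\mathcal E(Y)\le\lambda(1+d/b)$. Letting $\lambda$ decrease to $\mathcal E(Y+Z)$ and using $b\ge3/8$, we obtain

$$\mathcal E(Y)\le\mathcal E(Y+Z)+\min\big\{171\gamma^5\mathcal E(Y+Z),\ 22\gamma^2\|Z\|_1\big\}.\tag{10}$$

For part (i), define $\mathcal D_\gamma(Y)=\mathcal E(Y-E[Y])/96$ and $\mathcal R_\gamma(Y)=E[Y]+\mathcal D_\gamma(Y)$. This is a finite, positively homogeneous regular measure of risk. By (4),

$$\mathcal D_\gamma(Y)\le\tfrac14\|Y-E[Y]\|_1\le\tfrac12(\sup Y-E[Y]).\tag{11}$$

The first inequality gives $K(\mathcal R_\gamma)\le1/4$. The second gives $\mathcal R_\gamma(Y)\le\sup Y$, which together with subadditivity implies monotonicity.

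If $X$ is independent of $Y$, the first bound in (10) yields

$$\mathcal D_\gamma(Y)\le(1+171\gamma^5)\,\mathcal D_\gamma(Y-\langle c,X\rangle)\quad\text{for all }c,$$

so $\tau(\mathcal R_\gamma)\le171\gamma^5$. By (9), the risks of the identically distributed variables $(1+B)/2$ and $(1-B)/2$ differ by at least $\gamma/1728$.

For part (ii), let

$$\mathcal R'_\gamma(Y)=\mathcal R_\gamma(Y)+\tfrac12\gamma^2(\sup Y-E[Y]).$$

This measure is regular and positively homogeneous. It is monotonic because (11) still gives $\mathcal R'_\gamma(Y)\le\sup Y$.

Let $Z$ be centered and independent of $Y$. If $\sup Y$ or $\sup Z$ is infinite, then $\mathcal R'_\gamma(Y+Z)=\infty$. Otherwise, the second bound in (10) and (4) give

$$\mathcal R'_\gamma(Y+Z)-\mathcal R'_\gamma(Y)\ge-\tfrac{22}{96}\gamma^2\|Z\|_1+\tfrac12\gamma^2\sup Z\ge0.$$

Hence $\mathcal R'_\gamma$ has the independence property. By (11), $\mathcal R'_\gamma(1_A)\to\gamma^2/2$ as $\mathbb P(A)\searrow0$, which identifies the worst-case weight. Finally, the added term takes the same value at $(1+B)/2$ and $(1-B)/2$, so the lower bound on $\Delta$ carries over from part (i). $\square$
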